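# On the Number of Cancellations in Cost-Aware Sequential Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Cost-Aware Sequential Hypothesis Testing (CASHT), a decision maker may cancel an action whose random cost runs too high. With unlimited cancellations, error probability $\delta$ is attainable at expected cost $O(L)$, where $L=\ln(1/\delta)$, whatever the cost tails. We determine how much of this survives when at most $m$ actions may be canceled. We assume finitely many hypotheses and actions, finite divergences, and independent, continuously distributed costs. When $m/L$ converges, we find the limit of the optimal cost divided by $L$.

When the unavoidable costs have power tails of index $\alpha<1$, we also solve the sublinear range. For fixed $m\ge1$, the optimal cost is $\Theta(\delta^{-s/(1-s)})$ with $s=(1-\alpha)^m$. For $m\to\infty$ with $m=o(L)$, we obtain its exact asymptotics, including the constant. In this setting, cost $O(L)$ requires $\Omega(L)$ cancellations, whereas $\Theta(\ln\ln(1/\delta))$ are necessary and sufficient for a cost polynomial in $L$. For power tails of index $\nu>1$ and any $p>\nu$, we locate, to within one cancellation, the budget at which the $p$th moment of the total cost becomes $O(L^p)$. The lower bounds hold for all adaptive, randomized choices of actions and deadlines.

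## I. Introduction

A sequential test lets a Decision Maker (DM) gather evidence until it can name the true hypothesis reliably. Wald [2] treated a single source of samples, and Chernoff [3] allowed the DM to choose among sources. Their theory and its refinements [4], [5] show that error probability $\delta$ requires a number of samples proportional to $L=\ln(1/\delta)$. Unequal action costs change the constant but not the scaling [1], [6].

Vershinin, Cohen, and Gurewitz [1] studied random costs, such as delays, that the DM watches accrue and may cut short. A deadline $T$ replaces the mean of a cost $C$ by $\mathbb E[\min\{C,T\}]/\mathbb P(C\le T)$. This quantity is finite even when $\mathbb E[C]$ is not, so cancellation extends the $O(L)$ law to arbitrarily heavy tails. The resulting procedures cancel a constant fraction of their actions and may retry indefinitely. A system with a retry limit cannot run them. We ask how far the number of cancellations can be reduced, and at what price.

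For a single task, cancellation is known as *restart*. Luby, Sinclair, and Zuckerman [7] proved that a fixed deadline is optimal when restarts are unlimited; see also [8], [9]. The closest work on a finite number of restarts is that of van Moorsel and Wolter [10], who optimize the restart times of one task by backward recursion, and its extension in [11]. There the task must be completed, so finitely many restarts cannot remove an infinite mean. A test, in contrast, may give up and guess, and guessing becomes safer with every sample. The budget, the posterior, and the deadlines therefore interact. To our knowledge, this tradeoff has not been characterized before.

We make the following contributions.

- **A general lower bound, and linear budgets.** Lemma 1 bounds the cost of every procedure that cancels at most $m$ times. It gives the exact coefficient of $L$ whenever $m/L$ converges, with no tail assumption (Theorem 1).

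- **The tradeoff under heavy tails.** For tail index $\alpha<1$, we find the order of the optimal cost for fixed $m$, and its exact asymptotics for every growing sublinear budget (Theorem 2). A transition occurs near $\ln L/\ln\frac1{1-\alpha}$ cancellations. For growing sublinear budgets, the design principle of [1] holds with costs replaced by *tail constants*.

- **Fixed deadlines and finite-mean costs.** With one action and $\alpha<1$, a fixed deadline needs exponentially more cancellations than an optimal procedure to reach a cost polynomial in $L$ (Proposition 1). For finite-mean power tails, including those simulated in [1], we prove a sharp budget threshold for higher moments of the total cost (Theorem 3).

Several ingredients are borrowed. Lower bounds through subsolutions of a Bellman equation appear in [5], and sampling according to a preliminary estimate follows [4]. Our doubly exponential deadlines resemble the grids used in batched bandits [12], where an iterated-logarithm threshold also arises.

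## II. System Model

### A. Notation

Vectors are underlined, and divergences are in nats. We write $x^+=\max\{x,0\}$ and set $\infty\cdot0=0$. Limits are taken as $\delta\to0$ unless stated otherwise, and $f\sim g$ means $f/g\to1$. The letters $c$ and $K$ denote positive constants that may change between lines. They may depend on the model and on a fixed accuracy $\epsilon$, but not on $\delta$ or on a budget that varies with $\delta$.

### B. Model

The true hypothesis $\theta$ is uniform on a set of $H\ge2$ hypotheses, and $\mathbb E_i$ denotes expectation given $\theta=i$. An action $a$ from a finite set $\mathcal A$ produces a fresh sample with density $f_\theta^a$ and has a random cost $C_a$ with distribution function $F_a$. All distributions are known. Let
$$D_{ij}^a=\mathcal D_{KL}(f_i^a\|f_j^a),\qquad \bar F_a=1-F_a,\qquad \tau_a(T)=\mathbb E[\min\{C_a,T\}]=\int_0^T\bar F_a(t)\,dt .$$
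We assume the following throughout.

- **(A1) (Validity)** For all $i\ne j$, some action *separates* $i$ and $j$, meaning $D_{ij}^a>0$.
- **(A2) (Finite Divergences)** Every $D_{ij}^a$ is finite.
- **(A3) (Costs)** $C_a$ takes values in $(0,\infty)$, and $F_a$ is continuous. Each application of an action draws a new cost, independently of $\theta$, of the samples, and of the past.

At each step, the DM either stops and declares a hypothesis, or selects an action $a$ and a deadline $T\in(0,\infty]$. The choice may depend on the whole past and on private randomness. The DM pays $\min\{C_a,T\}$. It receives a sample if $C_a\le T$, and otherwise the action is *canceled*. This is the preemptive ex-ante model of [1], with adaptive deadlines.

A procedure must stop almost surely. It is *$m$-limited* if, after $m$ cancellations, it uses only $T=\infty$. Let $N$ be its number of actions, $W$ its total cost, $W_n$ the cost of its first $\min\{n,N\}$ actions, and $p_e$ its average error probability. We study
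$$V(m,\delta)=\inf\{\mathbb E[W]:\text{the procedure is } m\text{-limited and } p_e\le\delta\},\tag{1}$$
which is nonincreasing in $m$.

For a cost vector $\underline c$, define
$$\Phi_i(\underline c)=\min\Big\{\sum_a c_an_a:\ \underline n\ge\underline0,\ \sum_a n_aD_{ij}^a\ge1\ \text{ for all } j\ne i\Big\}.\tag{2}$$
For finite positive costs, this is the reciprocal of the optimal information-to-cost ratio of [1, Corollary 1]. The minimum is attained at one of finitely many vertices, so $\Phi_i$ is nondecreasing and continuous on $[0,\infty]^{\mathcal A}$. For finite $\underline c$, linear programming duality provides a probability vector $\underline w$ on $\{j:j\ne i\}$ such that
$$\Phi_i(\underline c)\,d_a\le c_a\ \text{ for all } a,\qquad\text{where } d_a=\sum_{j\neq i} w_jD_{ij}^a.\tag{3}$$

For a distribution $\underline\rho$ on the hypotheses, let $r(\underline\rho)=1-\max_h\rho_h$ be its *residual error*. Given a set of actions that separates all pairs, a *round* takes one sample from each. By Hölder's inequality, the log-likelihood ratio $Z_{hj}$ of $h$ against $j$ over $n$ rounds satisfies
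$$\mathbb E_h[e^{-tZ_{hj}}]\le\chi_t^{\,n}\quad\text{for some }\chi_t<1,\qquad 0<t<1.\tag{4}$$
In particular, the maximum likelihood estimate errs with probability exponentially small in $n$.

## III. Pricing a Cancellation

If each cancellation is charged $z\ge0$, the best fixed-deadline price of one sample from action $a$ is
$$\pi_a(z)=\inf_{T<\infty:\ F_a(T)>0}\frac{\tau_a(T)+z\bar F_a(T)}{F_a(T)}.\tag{5}$$
Thus $\pi_a(0)$ is the optimized "updated fixed cost" of [1]. Letting $T\to\infty$ shows that $\pi_a(z)\le\mathbb E[C_a]$. Hence
$$\tau_a(T)+z\bar F_a(T)\ge F_a(T)\,\pi_a(z)\qquad\text{for all }T\in(0,\infty].\tag{6}$$
Also, $\pi_a(z)\ge\min\{z\bar F_a(t),\tau_a(t)\}$ for every $t$, so $\pi_a(z)\uparrow\mathbb E[C_a]$ as $z\to\infty$.

Under a budget, the appropriate charge depends on the state. In the next lemma, $v_k$ bounds the remaining cost when $k$ cancellations are left, and the charge is $v_{k-1}-v_k$.

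**Lemma 1.** *Fix $i$ and a probability vector $\underline w$ on $\{j\ne i\}$, and let $d_a=\sum_jw_jD_{ij}^a$. Let $v_0\ge\dots\ge v_m\ge0$ be convex nondecreasing functions on $\mathbb R$ with $v_0(x)\le Me^x$. Suppose that, wherever $v_k(x)>0$, its right derivative satisfies, for all $a$,*
$$d_av_k'(x)\le\begin{cases}\pi_a\big(v_{k-1}(x)-v_k(x)\big),&k\ge1,\\ \mathbb E[C_a],&k=0.\end{cases}\tag{7}$$
*Then every $m$-limited procedure with $p_e\le\delta$ satisfies, for all $x$,*
$$\mathbb E_i[W]\ge v_m(x)-2MH^2\delta e^x.$$

*Proof.* Let $\underline\rho(n)$ be the posterior and $k_n$ the remaining budget after $n$ steps, both frozen once the procedure stops. Set
$$S_n=x+\ln H+\sum_jw_j\ln\rho_j(n),\qquad Y_n=W_n+v_{k_n}(S_n).$$
Then $Y_0=v_m(x)$. We show that $\mathbb E_i[Y_n]$ is nondecreasing.

Condition on the past and on the next choice $(a,T)$, and write $k=k_n$. If $v_k(S_n)=0$, then $Y_{n+1}\ge Y_n$. Suppose $v_k(S_n)>0$. By (A3), a cancellation leaves $S_n$ unchanged. A sample changes it by $\sum_jw_j\ln(f_j^a/\bar f)$, where $\bar f=\sum_h\rho_h(n)f_h^a$. Under $i$, this change has mean
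$$\mathcal D_{KL}(f_i^a\|\bar f)-d_a\ge-d_a.$$
For $k\ge1$, convexity therefore bounds the conditional mean of $Y_{n+1}-Y_n$ from below by
$$\tau_a(T)+\bar F_a(T)\big(v_{k-1}(S_n)-v_k(S_n)\big)-F_a(T)\,d_av_k'(S_n).$$
This is nonnegative by (6) and (7). For $k=0$ we have $T=\infty$, and the bound is $\mathbb E[C_a]-d_av_0'(S_n)\ge0$.

Next, $v_{k_n}(S_n)\le MHe^x\prod_j\rho_j(n)^{w_j}\le MHe^x(1-\rho_i(n))$. Bounded convergence gives
$$\mathbb E_i[W]\ge v_m(x)-MHe^x\,\mathbb E_i[1-\rho_i(N)].$$
Finally,
$$\mathbb E_i[1-\rho_i(N)]\le H\,\mathbb E[1-\rho_\theta(N)]=H\,\mathbb E\Big[1-\sum_h\rho_h(N)^2\Big]\le2H\,\mathbb E[r(\underline\rho(N))]\le2H\delta.\qquad\blacksquare$$

A constant charge suffices to identify the coefficient of $L$.

**Theorem 1.** *If $m/L\to\mu\in[0,\infty]$, then*
$$\frac{V(m,\delta)}L\to\frac1H\sum_i\Psi_i(\mu),\qquad \Psi_i(\mu)=\sup_{z\ge0}\big\{\Phi_i(\underline\pi(z))-\mu z\big\}\in[0,\infty].$$

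*Proof.* Fix $i$ and $z$. Let $\Phi=\Phi_i(\underline\pi(z))$, and take $\underline w$ from (3). The functions $v_k(x)=(\Phi x-kz)^+$ satisfy the hypotheses of Lemma 1 with $M=\Phi$. Taking $x=L$ gives $\mathbb E_i[W]\ge\Phi\,(L-2H^2)-mz$, which proves the lower bound. Appendix A gives a matching procedure. $\blacksquare$

*Remark:* The two benchmarks of [1] are the endpoints of this curve. The value $\Psi_i(\infty)$ corresponds to optimized fixed deadlines, and $\Psi_i(0)$ is $\Phi_i$ evaluated at the mean costs. A sublinear budget thus never improves the coefficient of $L$. When that coefficient is infinite, a different scaling law must apply.

## IV. Sublinear Budgets under Heavy-Tailed Costs

We say that the model has *tail index* $\alpha>0$ if the following hold.

- **(B1)** The limit $b_a=\lim_{t\to\infty}t^\alpha\bar F_a(t)\in[0,\infty]$ exists for each $a$.
- **(B2)** The actions in $\mathcal A_0=\{a:b_a<\infty\}$ separate all pairs of hypotheses.
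- **(B3)** The actions with $b_a=0$ do not separate all pairs.

In words, heavier tails can be avoided, but tails of index $\alpha$ cannot. Any model with Pareto or Log-Logistic costs of shapes $\alpha_a$ has tail index $\min_{i\ne j}\max\{\alpha_a:D_{ij}^a>0\}$.

In this section the tail index is $\alpha\in(0,1)$, and rounds use $\mathcal A_0$. Define
$$\beta=1-\alpha,\quad \eta=\alpha\beta^{\beta/\alpha},\quad\gamma=\beta^{\beta/\alpha^2},\quad B=\frac1H\sum_i\Phi_i(\underline b)^{1/\alpha},\quad G=\frac{B}{\beta\eta}.$$
By (B2) and (B3), $0<B<\infty$. We will use the tangent inequality
$$z^\beta\le\lambda z+\eta\lambda^{-\beta/\alpha}\quad(z\ge0,\ \lambda>0),\qquad\text{with equality at }\lambda=\beta z^{-\alpha}.\tag{8}$$

The tradeoff is described by one function, which depends only on $\alpha$.

**Lemma 2.** *There is a convex, continuously differentiable function $u$ on $[0,\infty)$ with $u(0)=0$ and $0<u(y)\le\gamma e^y$ for $y>0$, such that*
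$$u'(y)=\big(\beta^{1/\alpha}u(y/\beta)-u(y)\big)^\beta,\tag{9}$$
*where the expression in parentheses is nonnegative. Moreover,*
$$u(y)\sim\gamma e^y\ \ (y\to\infty),\qquad u(y)\sim\eta\,y^{1/\alpha}\big(\log_{1/\beta}(1/y)\big)^{-\beta/\alpha}\ \ (y\to0).\tag{10}$$

*Proof.* Appendix B constructs $u$ by a monotone iteration. $\blacksquare$

By (9), the functions $u_k(x)=\beta^{-k/\alpha}u(\beta^kx)$ satisfy $u_{k-1}\ge u_k$ and
$$u_k'=(u_{k-1}-u_k)^\beta,\qquad u_k(0)=0.\tag{11}$$
For $m\ge1$, set
$$s=\beta^m,\qquad y=\frac{sL}{1-s},\qquad U=s^{-1/\alpha}u(y)=u_m(L+y).\tag{12}$$
Note that $e^y=\delta^{-s/(1-s)}$.

**Theorem 2.** *Suppose that the model has tail index $\alpha\in(0,1)$.*

1. *For fixed $m\ge1$, $V(m,\delta)=\Theta\big(\delta^{-s/(1-s)}\big)$.*
2. *If $m\to\infty$ and $m=o(L)$, then*
$$V(m,\delta)\sim G\,s^{-1/\alpha}\,u\Big(\frac{sL}{1-s}\Big).$$

Substituting (10) makes the second part explicit outside a window of bounded width.

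**Corollary 1.** *In the setting of Theorem 2, part 2, let $m_0=\log_{1/\beta}L$. Then*
$$V(m,\delta)\sim\begin{cases}G\gamma\,s^{-1/\alpha}\,\delta^{-s/(1-s)},&m-m_0\to-\infty,\\[2pt] G\beta^{-t/\alpha}u(\beta^t)\,L^{1/\alpha},&m-m_0\to t\in\mathbb R,\\[2pt] (B/\beta)\,L^{1/\alpha}(m-m_0)^{-\beta/\alpha},&m-m_0\to+\infty.\end{cases}$$
*In particular, if $m=\log_{1/\beta}(L/\ln L)+t$ with $t$ bounded, then $V(m,\delta)=L^{1/\alpha+\beta^t+o(1)}$.*

By monotonicity in $m$, a cost polynomial in $L$ is attainable exactly when $m\ge\log_{1/\beta}(L/\ln L)-O(1)$. By Theorem 1, cost $O(L)$ is attainable exactly when $m=\Omega(L)$.

*Remark:* The constant $B$ involves the costs only through their tail constants. Consider two hypotheses and Pareto costs with common shape $\alpha$ and scales $x_a$. With unlimited cancellations, the best action maximizes $D_{ij}^a/x_a$. With a growing sublinear budget, it maximizes $D_{ij}^a/x_a^\alpha$.

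The proof of Theorem 2 uses two consequences of Lemma 2. First, $u(t)\ge c\,t^{1/\alpha}(1+(\ln(1/t))^+)^{-\beta/\alpha}$ for all $t>0$. Since $y\ge s$ for $L\ge1$, we get $U\ge cL(L/m)^{\beta/\alpha}$. Also, $U\ge c\,s^{-1/\alpha}e^y$ when $y\ge1$. Hence
$$L+e^y=o(U)\qquad\text{if } m\to\infty\text{ and } m=o(L).\tag{13}$$
Second,
$$u(t_n')/u(t_n)\to1\qquad\text{whenever } t_n'/t_n\to1\text{ and } t_n'-t_n\to0.\tag{14}$$
To see this, pass to a subsequence on which $t_n$ converges in $[0,\infty]$, and use continuity or (10).

### A. The Lower Bound

Suppose $0<b'<b_a$, and choose $t_0$ such that $\bar F_a(t)\ge b't^{-\alpha}$ for $t\ge t_0$. For $T\ge t_0$, the numerator in (5) is at least
$$b'\big(T^\beta/\beta+zT^{-\alpha}\big)-b't_0^\beta/\beta.$$
For $T<t_0$, it is at least $zb't_0^{-\alpha}$, which is the same expression evaluated at $t_0$. Minimizing the expression, at $T=\alpha z$, gives
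$$\pi_a(z)\ge\frac{b'z^\beta}{\alpha^\alpha\beta}-K\qquad\text{for all } z\ge0.\tag{15}$$

Take a finite vector $\underline b'$ with $0<b'_a<b_a$ where $b_a>0$, and $b'_a=0$ elsewhere. Fix $i$ with $\Phi_i(\underline b')>0$. Take $\underline w$ from (3) for the cost vector $\underline b'$, and let $\psi=\Phi_i(\underline b')/(\alpha^\alpha\beta)$. If $d_a>0$, then $b'_a>0$, so $\mathbb E[C_a]=\infty$. By (3) and (15), there is a constant $K^*>0$ such that
$$\pi_a(z)\ge d_a(\psi z^\beta-K^*)\qquad\text{for all } a\text{ and } z\ge0 .$$
Define
$$v_k(x)=\big(\psi^{1/\alpha}u_k(x)-K^*x\big)^+\ \text{ for } x\ge0,\qquad v_k(x)=0\ \text{ for } x<0.$$
On $[0,\infty)$, each $v_k$ is convex, nonnegative, and zero at the origin. It is therefore convex and nondecreasing on $\mathbb R$.

Wherever $v_k>0$ with $k\ge1$, equation (11) gives $v_k'=\psi\,(v_{k-1}-v_k)^\beta-K^*$, so (7) holds. For $k=0$, it holds because either $d_a=0$ or $\mathbb E[C_a]=\infty$. Lemma 1, with $M=\psi^{1/\alpha}\gamma$, yields
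$$\mathbb E_i[W]\ge\frac{\Phi_i(\underline b')^{1/\alpha}}{\beta\eta}\,u_m(x)-K(x+\delta e^x)\qquad(x\ge0).$$
The same inequality is trivial when $\Phi_i(\underline b')=0$. Average over $i$, and take $\underline b'$ close to $\underline b$. For every $\epsilon>0$, we obtain a constant $K$ such that
$$V(m,\delta)\ge(1-\epsilon)\,G\,u_m(x)-K(x+\delta e^x)\qquad\text{for all } m,\ \delta,\text{ and } x\ge0.\tag{16}$$

For part 2, take $x=L+y$. Then $u_m(x)=U$, $x=O(L)$, and $\delta e^x=e^y$. The lower bound follows from (13).

For part 1, take $\epsilon=1/2$ and $x=L+y-t$ with $t$ fixed. The right-hand side of (16) equals
$$\big(\tfrac12G\gamma s^{-1/\alpha}e^{-st}-Ke^{-t}+o(1)\big)\,e^y.$$
Since $s<1$, the coefficient is positive for large $t$.

### B. The Escalation Scheme

Fix an error penalty $\Lambda>0$. The procedure $\Gamma_0$ declares the most likely hypothesis at once. For $k\ge1$, the procedure $\Gamma_k$ repeats the following steps.

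1. Compute $g=\Lambda r(\underline\rho)$ from the current posterior. If $g\le1$, declare the most likely hypothesis.
2. Otherwise, run a round with the common deadline $T=g^{\beta^{k-1}}$.
3. If an action is canceled, discard the round and continue with $\Gamma_{k-1}$. If not, update the posterior.

Each cancellation, other than the last one allowed, thus raises the deadline to the power $1/\beta$.

**Lemma 3.** *For each $k\ge0$ there is a constant $K_k$ such that, from every positive prior $\underline\rho$ and for every $\Lambda>0$, the $k$-limited procedure $\Gamma_k$ satisfies*
$$\mathbb E[W]+\Lambda p_e\le K_k\big(\Lambda r(\underline\rho)\big)^{\beta^k}.$$

*Proof.* By (A3), we may generate the samples of the completed rounds in advance. Let $r_n$ be the residual error after $n$ such rounds. We first show that, for each $\sigma\in(0,1)$, there is $\chi<1$, independent of the prior, with
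$$\mathbb E[r_n^\sigma]\le H^2r_0^\sigma\chi^n.\tag{17}$$
For every $h$, we have $r_n\le\sum_{j\ne h}\min\{1,(\rho_j/\rho_h)e^{-Z_{hj}}\}$. For $0<t\le\sigma$, inequality (4) then gives
$$\rho_h\,\mathbb E_h[r_n^\sigma]\le\sum_{j\ne h}\rho_h^{1-t}\rho_j^t\,\chi_t^{\,n}.$$
If $h$ has the largest prior probability, take $t=\sigma$ and use $\rho_j\le r_0$. Otherwise, take $t=\min\{\sigma,1-\sigma\}$ and use $\rho_h^{1-t}\le r_0^\sigma$. Summing over $h$ proves (17). In particular, $\Gamma_k$ stops almost surely.

We now use induction, with $K_0=1$. For $T\ge1$, a round has expected cost at most $KT^\beta$ and is canceled with probability at most $KT^{-\alpha}$. Charge each round for its own cost and for the cost and penalty of $\Gamma_{k-1}$, should the round be canceled. Given the past, the expected charge is at most
$$KT^\beta+KT^{-\alpha}K_{k-1}g^{\beta^{k-1}}=K(1+K_{k-1})\,g^{\beta^k}.$$
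Stopping in step 1 incurs the expected penalty $g\le g^{\beta^k}$. The total is therefore at most a constant times $\sum_{n\ge0}\mathbb E[(\Lambda r_n)^{\beta^k}]$, and (17) completes the induction. $\blacksquare$

For fixed $m$, run $\Gamma_m$ with $\Lambda=(K_m/\delta)^{1/(1-s)}$. Then $\mathbb E[W]+\Lambda p_e\le\Lambda\delta$. Hence $p_e\le\delta$ and $\mathbb E[W]=O(\delta^{-s/(1-s)})$. This proves part 1 of Theorem 2.

### C. The Block Scheme

The escalation scheme loses constant factors. To attain the constant $G$, we reserve it for the last few cancellations and spend the others on efficient blocks of samples. The deadlines within a block are tuned so that its failure is independent of the data. The budget can then be managed without knowing $\theta$.

**Lemma 4.** *For every $\epsilon>0$ there are $\ell>0$, $\sigma_0\in(0,1)$, $K$, and routines $\mathrm{Block}(q)$ for $q\in(0,1/2]$ with the following properties.*

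1. *A block takes at most $K$ actions, all from $\mathcal A_0$, and ends in failure at its first cancellation. It fails with probability exactly $q$, independently of $\theta$ and of the data that it would have delivered. The law of these data does not depend on $q$.*
2. *Under the uniform prior, its expected cost is at most $(1+\epsilon)\,G\,\ell\,\eta\,(q/\ell)^{-\beta/\alpha}+K$.*
3. *Starting from the uniform prior, the residual error $r$ after $n$ successful blocks satisfies $\mathbb E[r^\sigma]\le He^{-\sigma\ell n}$ for $0<\sigma\le\sigma_0$.*

*Proof.* See Appendix C. $\blacksquare$

Let $m\to\infty$ with $m=o(L)$. Fix $\epsilon>0$, and put $G'=(1+\epsilon)G$ and $\Lambda=2G'U/\delta$. Fix $k_0$ such that $\sigma=\beta^{k_0}\le\sigma_0$. By (10), there is a constant $c_0$ such that
$$K_{k_0}He^{\sigma(x-c_0)}\le G'u_{k_0}(x)+1\qquad\text{for all } x\ge0.\tag{18}$$
Let $x_0$ be the least multiple of $\ell$ that is at least $\ln\Lambda+m\ell+c_0$.

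The scheme keeps a state $(k,x)$, initially $(m,x_0)$. While $k>k_0$ and $x>0$, it runs $\mathrm{Block}(q)$ with
$$q=\min\{1/2,\ \beta\ell z^{-\alpha}\},\qquad z=u_{k-1}(x-\ell)-u_k(x-\ell),$$
where $q=1/2$ if $z=0$. It then lowers $x$ by $\ell$ whatever the outcome, and lowers $k$ by one if the block failed. When this loop ends, it runs $\Gamma_{k_0}$ from the posterior determined by the successful blocks. The scheme is $m$-limited. By property 1, its sequence of states is independent of $\theta$ and of the data.

*One block.* We claim that the expected cost of a block, plus $qG'z$, is at most $G'\ell z^\beta+K$. If $q=\beta\ell z^{-\alpha}$, this follows from property 2 and the equality case of (8) with $\lambda=q/\ell$. If $q=1/2$, the expected cost is bounded by a constant, and $qz\le\beta\ell z^\beta$.

Let $k'$ be the budget after the block. By the claim, (11), and convexity,
$$\mathbb E\big[\text{block cost}+G'u_{k'}(x-\ell)\big]\le G'\big(u_k(x-\ell)+\ell u_k'(x-\ell)\big)+K\le G'u_k(x)+K.\tag{19}$$

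*The final stage.* Suppose the loop ends in state $(k,x)$. The number $n$ of successful blocks is at least $(x_0-x)/\ell-m$, so $\Lambda e^{-\ell n}\le e^{x-c_0}$. Condition on the sequence of states. By Lemma 3, property 3, and (18), the expected cost and penalty of $\Gamma_{k_0}$ total at most $G'u_{k_0}(x)+1$. This equals $G'u_k(x)+1$, because either $k=k_0$ or $x=0$.

*The total.* Summing (19) over at most $x_0/\ell$ blocks gives
$$\mathbb E[W]+\Lambda p_e\le G'u_m(x_0)+Kx_0/\ell+1.\tag{20}$$
Since $U\le\gamma s^{-1/\alpha}e^y$, we have $\ln\Lambda\le L+y+O(m)$. Hence $x_0\le L+y+O(m)=O(L)$, and
$$u_m(x_0)\le s^{-1/\alpha}u\big(y+O(ms)\big).$$
Both $ms$ and $ms/y\le m/L$ tend to zero, so (14) gives $u_m(x_0)\le(1+o(1))U$. By (13), the right-hand side of (20) is at most $(G'+o(1))U$. This is eventually below $\Lambda\delta$, so $p_e\le\delta$ and $\mathbb E[W]\le(G'+o(1))U$. As $\epsilon$ is arbitrary, Theorem 2 is proved. $\blacksquare$

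## V. Impact of the Cancellation Budget

### A. Impact on Fixed Deadlines

Fixed deadlines are optimal for restarting without a budget [7]. Under a budget they are far from optimal, and so is exponential backoff. The following bounds should be compared with the $O(\ln L)$ cancellations that suffice by Corollary 1.

**Proposition 1.** *Suppose that there is one action and that the tail index is $\alpha\in(0,1)$. Fix $g\ge1$. Consider $m$-limited procedures that use the deadline $Tg^j$ after $j<m$ cancellations, where $T$ may depend on $\delta$ and $m$. If $p_e\le\delta$ and $\mathbb E[W]\le L^{O(1)}$, then $m=\Omega(L/\ln L)$ for $g=1$, and $m=\Omega(\sqrt L)$ for $g>1$.*

*Proof.* Without a sample, the error probability is at least $1/2$. For $\delta\le1/4$, the procedure must therefore take a first action with probability at least $1/2$. Hence $\tau(T)\le2\mathbb E[W]$, which gives $T\le L^{O(1)}$.

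Since $\mathbb E[C]=\infty$, the procedure almost surely never acts without a deadline. It therefore receives no sample if the first $m$ cost draws exceed $T,Tg,\dots,Tg^{m-1}$, respectively. This event is independent of $\theta$. Using $\bar F(t)\ge c(1+t)^{-\alpha}$, we obtain
$$2\delta\ge\prod_{j<m}c\,(1+T)^{-\alpha}g^{-\alpha j}.$$
Thus $L-\ln2\le O(m\ln L)+\tfrac12\alpha m^2\ln g$, and both claims follow. $\blacksquare$

### B. Impact on Finite-Mean Costs

When the mean costs are finite, a few cancellations do not change the coefficient of $L$ in the expected cost. They do control the higher moments. Define $V_p(m,\delta)$ as in (1), with $\mathbb E[W^p]$ in place of $\mathbb E[W]$.

**Theorem 3.** *Suppose that the model has tail index $\nu>1$. Fix $p>\nu$, and let*
$$m_p=\log_{p/(p-\nu)}\frac{L}{(p-p/\nu)\ln L}.$$
*Fix any $t>0$. If $m\ge m_p+t$, then $V_p(m,\delta)=O(L^p)$. If $m\le m_p-t$, then $V_p(m,\delta)\ge L^{p+c}$ for some $c>0$ and all sufficiently small $\delta$.*

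*Proof.* Consider the auxiliary model with costs $C_a^p$. It has tail index $\alpha=\nu/p<1$ and the same set $\mathcal A_0$. Procedures in the two models correspond under $T\leftrightarrow T^p$. If $\Delta_n$ is the $n$th payment in the original model, the auxiliary total cost is $\widetilde W=\sum_n\Delta_n^p\le W^p$.

By monotonicity, it suffices to treat $m=\lceil m_p+t\rceil$ and $m=\lfloor m_p-t\rfloor$. For these budgets, (10) and (12), with $\beta=1-\nu/p$, give
$$U=L^{\,p/\nu+\beta^{m-m_p}(p-p/\nu)+o(1)}.$$
For the smaller budget, the exponent exceeds $p$ by a positive constant. The lower bound then follows from Theorem 2.

For the larger budget, the block scheme has $\mathbb E[\widetilde W]=O(U)=o(L^p)$. Its loop takes $O(L)$ actions. By (17) with $\sigma=1/2$ and Markov's inequality, its final stage completes more than $n$ rounds with probability at most $H^2\Lambda^{1/2}\chi^n$. That stage discards at most $k_0$ rounds. Since $\ln\Lambda=O(L)$, it follows that $\mathbb E[N^p]=O(L^p)$.

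We finish with a standard Rosenthal-type argument (cf. [13]). We have $W_n^p-W_{n-1}^p\le K(W_{n-1}^{p-1}\Delta_n+\Delta_n^p)$. The actions in $\mathcal A_0$ have finite mean costs, since $\nu>1$. Summing, taking expectations, and applying Young's inequality gives
$$\mathbb E[W_n^p]\le K\,\mathbb E[NW_n^{p-1}]+K\,\mathbb E[\widetilde W]\le\tfrac12\mathbb E[W_n^p]+K\,\mathbb E[N^p]+K\,\mathbb E[\widetilde W].$$
The left-hand side is finite because $W_n^p\le n^{p-1}\widetilde W$. Rearranging and letting $n\to\infty$ yields $\mathbb E[W^p]=O(L^p)$. $\blacksquare$

Theorem 3 applies to the Pareto and Log-Logistic scenarios of [1, Table I]. There, action 8, of shape $2$, separates every pair except $\{H_1,H_2\}$. The lightest-tailed action separating that pair is action 4, of shape $1.8$. Thus $\nu=1.8$, and the threshold for the mean-square cost is $m_2=\log_{10}\big(9L/(8\ln L)\big)$.

## VI. Conclusion

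The first-order gains that [1] obtains from cancellation require a budget proportional to $\ln(1/\delta)$, and Theorem 1 gives the value of every such budget. For power tails of index below one, the optimal cost under smaller budgets passes from a power of $1/\delta$ to a power of $\ln(1/\delta)$ after $\Theta(\ln\ln(1/\delta))$ cancellations. For finite-mean power tails, a threshold of the same order governs the higher moments.

We have not determined the leading constant for fixed $m$. The growth rate under sublinear budgets also remains open for tail index exactly one and for infinite-mean tails that are not power laws.

## Appendix: Miscellaneous Proofs

### A. Proof of the Upper Bound in Theorem 1

First let $\mu>0$. A *plan* for $i$ is a finitely supported family $n_{a,T}\ge0$, indexed by actions and finite deadlines with $F_a(T)>0$, such that $\sum_{a,T}n_{a,T}D_{ij}^a\ge1$ for all $j\ne i$. Its cost and cancellation rate are
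$$P(n)=\sum_{a,T}n_{a,T}\frac{\tau_a(T)}{F_a(T)},\qquad R(n)=\sum_{a,T}n_{a,T}\frac{\bar F_a(T)}{F_a(T)}.$$
Plans form a convex set, $P$ and $R$ are linear, and $\inf_n(P+zR)=\Phi_i(\underline\pi(z))$.

Large deadlines make $R$ arbitrarily small, so the constraint $R\le\mu$ is strictly feasible. A strictly feasible convex program with finite value has no Lagrangian duality gap [14, Section 8.6]. Hence $\inf\{P:R\le\mu\}=\Psi_i(\mu)$ for finite $\mu$. For $\mu=\infty$, this identity is immediate.

Fix $\epsilon>0$. Mix a nearly optimal plan with a little of a plan having small $R$, and scale the result up slightly. This gives a plan $n^i$ with $P(n^i)\le\Psi_i(\mu)+\epsilon$, with $R(n^i)<\mu$, and with all information constraints strict. Choose finite $\mu'$ and $\zeta>0$ such that $\max_iR(n^i)<\mu'<\mu'+\zeta<\mu$. The procedure has three stages and repeats canceled actions.

1. Using a fixed deadline at which every $F_a$ is positive, collect $\lceil\sqrt L\rceil$ samples of each action. Let $\hat\imath$ be the maximum likelihood estimate.
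2. Collect $\lceil Ln^{\hat\imath}_{a,T}\rceil$ samples with each pair $(a,T)$. If the residual error is at most $\delta/2$, declare the most likely hypothesis.
3. Enter this stage if stage 2 does not decide, or as soon as the first two stages reach $\lceil\mu'L\rceil$ cancellations. Collect $\lceil K'L\rceil$ fresh samples of each action with deadline $T_1$, and decide by maximum likelihood on these samples. Give up and guess at the $\lceil\zeta L\rceil$th cancellation of this stage.

By (4), a large constant $K'$ makes the maximum likelihood error in stage 3 at most $\delta/4$. That stage takes at most $K''L$ actions, where $K''$ does not depend on $T_1$. A union bound shows that it gives up with probability at most $2^{K''L}(\max_a\bar F_a(T_1))^{\zeta L}$. This is at most $\delta/4$ for a large constant $T_1$. Thus $p_e\le\delta$, and the number of cancellations is at most $(\mu'+\zeta)L+2\le m$ for small $\delta$.

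Under hypothesis $i$, the law of large numbers shows that the following hold with probability tending to one: $\hat\imath=i$, the first two stages use fewer than $\mu'L$ cancellations, and every log-likelihood ratio in favor of $i$ exceeds $(1+c)L$. Stage 3 is therefore entered with probability $o(1)$, and it costs $O(L)$ when entered. By Wald's identity, the first two stages have expected cost at most $(P(n^i)+o(1))L$. This proves the bound.

For $\mu=0$, we may assume that the claimed limit is finite. The actions with finite mean cost then separate all pairs. Run the same procedure on these actions with every deadline infinite, using slightly scaled optimizers of (2) for the mean costs. $\blacksquare$

### B. Proof of Lemma 2

We use an elementary comparison principle. If $g_1,g_2$ are locally Lipschitz, $g_1(0)\le g_2(0)$, and $g_1'\le g_2'$ almost everywhere on $\{g_1>g_2\}$, then $g_1\le g_2$.

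*Construction.* For a convex nondecreasing $f\ge0$ on $[0,\infty)$, let $\mathcal Tf$ be the solution of
$$g'=\big((f-g)^+\big)^\beta,\qquad g(0)=0.$$
It exists by Peano's theorem, and it is global because $0\le g'\le f^\beta$. Comparison shows that it is unique, that $\mathcal Tf\le f$, and that $\mathcal T$ is order preserving. Comparison also shows that $v\le\mathcal Tf$ for any locally Lipschitz $v$ with $v(0)=0$ and $v'\le((f-v)^+)^\beta$ almost everywhere.

Suppose in addition that $f$ is continuously differentiable with $f(0)=0$. Then $z=f-\mathcal Tf$ solves $z'=f'-z^\beta$ with $z(0)=0$. Since $f'$ is nondecreasing, comparison gives $z\le z(\cdot+h)$ for every $h>0$. Hence $(\mathcal Tf)'=z^\beta$ is nondecreasing, and $\mathcal Tf$ is convex.

Let $(\mathcal Rf)(y)=\beta^{1/\alpha}f(y/\beta)$, and define
$$u^{(0)}(y)=\gamma(e^y-1),\qquad u^{(n+1)}=\mathcal T\mathcal Ru^{(n)}.$$
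Because $\gamma^\alpha=\beta^{\beta/\alpha}$, we have $(u^{(1)})'(y)\le(\beta^{1/\alpha}\gamma e^{y/\beta})^\beta=\gamma e^y$. Thus $u^{(1)}\le u^{(0)}$, and the iterates decrease to a convex nondecreasing function $u$ with $u\le\mathcal Ru$. Dominated convergence gives $u(y)=\int_0^y(\mathcal Ru-u)^\beta$. So $u$ is continuously differentiable and satisfies (9).

*Large arguments.* Fix $0<\gamma'<\gamma$, and let $v(y)=\gamma'(e^y-M)^+$ with $M\ge1$. Where $e^y>M$,
$$(\mathcal Rv-v)(y)\ge\gamma'\big(\beta^{1/\alpha}e^{y/\beta}-e^y\big)\ge\gamma'\beta^{1/\alpha}e^{y/\beta}\big(1-\beta^{-1/\alpha}M^{-\alpha/\beta}\big).$$
Since $(\gamma')^\beta\gamma^\alpha>\gamma'$, for large $M$ the $\beta$th power of the right-hand side is at least $\gamma'e^y=v'(y)$. Hence $v\le\mathcal T\mathcal Rv$. As $v\le u^{(0)}$, induction gives $v\le u$. This proves $u(y)\sim\gamma e^y$.

*Positivity.* If $u$ vanished on $[0,y_0]$ with $y_0>0$, then (9) would make it vanish on $[0,y_0/\beta]$, and so everywhere. Therefore $u>0$ on $(0,\infty)$, and convexity gives $u'>0$ there.

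*Small arguments.* Writing $y=\beta^kx$, it suffices to prove that
$$u_k(x)\sim\eta\,x^{1/\alpha}k^{-\beta/\alpha}\quad\text{as }k\to\infty,\text{ uniformly for }x\in[\beta,1].$$
By (11), $u_k=\mathcal Tu_{k-1}$. Fix $\epsilon\in(0,\beta)$.

For the lower bound, take $z>0$ with $z^\beta\le u'(\epsilon)$, and let $g_j(t)=(z^\beta(t-\epsilon)-jz)^+$. Convexity gives $g_0\le u_0$. For $j\ge1$, wherever $g_j>0$ we have $g_j'=(g_{j-1}-g_j)^\beta$. Hence $g_j\le u_j$ for all $j$. For large $k$ we may choose $z=(\beta(x-\epsilon)/k)^{1/\alpha}$, and the equality case of (8) gives
$$u_k(x)\ge g_k(x)=\eta\,(x-\epsilon)^{1/\alpha}k^{-\beta/\alpha}.$$

For the upper bound, take $\lambda>0$ and define, on $[0,1]$,
$$h_j(t)=\eta\lambda^{-\beta/\alpha}t+u(1)\,\mathbb P\big(\mathrm{Poisson}(\lambda t)\ge j\big).$$
Then $h_0\ge u_0$. For $j\ge1$, we have $h_j(0)=0$ and, by (8),
$$h_j'=\eta\lambda^{-\beta/\alpha}+\lambda(h_{j-1}-h_j)\ge(h_{j-1}-h_j)^\beta.$$
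Comparison and induction give $u_j\le h_j$ on $[0,1]$. With $\lambda=(1-\epsilon)k/x$, the Poisson tail bound yields
$$u_k(x)\le(1-\epsilon)^{-\beta/\alpha}\eta\,x^{1/\alpha}k^{-\beta/\alpha}+u(1)e^{-ck}.$$
Letting $\epsilon\to0$ completes the proof. $\blacksquare$

### C. Proof of Lemma 4

*A fixed list.* Consider a nonempty list of actions from $\mathcal A_0$, with repetitions allowed, and call $\omega=\sum b_a$ its *weight*. Run the list with a common deadline $T$, abandoning it at the first cancellation. It is abandoned with probability $1-\prod F_a(T)$. By (A3), for each $q\in(0,1)$ there is a smallest deadline $T(q)$ at which this probability equals $q$. The function $T(q)$ is nonincreasing.

We claim that the expected cost under $T(q)$ is at most
$$\beta^{-1}(\omega+1)^{1/\alpha}q^{-\beta/\alpha}+K,\tag{21}$$
where $K$ depends on the list but not on $q$. Let $T'=((\omega+1)/q)^{1/\alpha}$. As $q\to0$, (B1) gives
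$$\sum\bar F_a(T')=\frac{\omega+o(1)}{\omega+1}\,q,\qquad\sum\tau_a(T')=\frac{\omega+o(1)}\beta\,(T')^\beta.$$
For $q$ below some $q_0$, the first relation implies $T(q)\le T'$, and the second then implies (21). For $q\ge q_0$, the cost is at most $T(q_0)$ times the length of the list.

*The block.* Fix a small $\xi>0$ and a large $\ell$. Let $\underline n^i$ attain $\Phi_i(\underline b)$; it is supported on $\mathcal A_0$. The routine $\mathrm{Block}(q)$ runs two lists.

1. The first consists of $\lceil\sqrt\ell\rceil$ rounds, with abandonment probability $\xi q$. Its samples determine a maximum likelihood estimate $\hat\imath$.
2. The second applies each action $\lceil(1+\xi)\ell n_a^{\hat\imath}\rceil$ times, with abandonment probability $q_2=(1-\xi)q/(1-\xi q)$.

The block fails as soon as either list is abandoned. Given $\theta$ and all the samples, it succeeds with probability $(1-\xi q)(1-q_2)=1-q$. This gives property 1.

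As $\ell\to\infty$, the weights of the two lists are $O(\sqrt\ell)$ and $(1+\xi)\ell\,\Phi_{\hat\imath}(\underline b)+O(1)$. Also, $\mathbb P(\hat\imath=\theta)\to1$ by (4), and $q_2\ge(1-\xi)q$. By (21), the expected cost of the block is at most
$$\beta^{-1}\ell^{1/\alpha}\Big[(1+\xi)^{1/\alpha}(1-\xi)^{-\beta/\alpha}B+o(1)\Big]q^{-\beta/\alpha}+K_\ell,$$
where neither the $o(1)$ term nor $K_\ell$ depends on $q$. Since $B/\beta=G\eta$, property 2 follows by taking $\xi$ small and then $\ell$ large.

Finally, let $Z_{ij}$ be the log-likelihood ratio of the data in one block. For large $\ell$,
$$\mathbb E_i[Z_{ij}]\ge\mathbb P_i(\hat\imath=i)\,(1+\xi)\ell>\ell.$$
The function $\sigma\mapsto\mathbb E_i[e^{-\sigma Z_{ij}}]$ is finite on $[0,1]$ and has right derivative $-\mathbb E_i[Z_{ij}]$ at zero. It is therefore at most $e^{-\sigma\ell}$ on some interval $(0,\sigma_0]$, for all $i\ne j$. After $n$ successful blocks,
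$$r^\sigma\le\sum_{j\ne i}\exp\Big(-\sigma\sum_{t=1}^nZ_{ij}^{(t)}\Big).$$
The blocks are independent given $\theta=i$, so taking expectations gives property 3. $\blacksquare$
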